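# THE PRICE OF EFFICIENCY: COMPARISONS AND ESTIMATES OF LOCATION

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many comparisons it takes to estimate a location parameter well. An estimator may apply adaptive, randomized linear tests to its N observations, read o(N) linear forms exactly, and then output a polynomial of fixed degree d in the data. For logistic or Student errors, asymptotic efficiency 1−ε requires (1+o(1)) N log₂(1/ε)/(2d+2) tests as ε→0, and this many suffice. Among symmetric densities satisfying a smoothness condition, only the normal allows full efficiency in this model with O(N) tests. No invariance or unbiasedness is assumed. The proof is geometric: a sum of curved functions of the coordinates cannot be nearly constant on a large polyhedron with few facets. We also show that computing the Bickel–Hodges estimator takes Ω(N log N) worst-case time in algebraic computation trees.

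## 1. Introduction

[Shamos (76)] analyzes five estimates of location, from the mean to the Hodges–Lehmann estimator, and notices that the better ones cost more. He asks whether this can be made quantitative, whether there is a point beyond which more work stops helping, and whether a procedure might be rejected simply for running too fast.

A lower bound for computing one particular statistic does not answer these questions, since a cheaper statistic may serve equally well. We need a bound on all estimators of a given cost. All five of Shamos's estimators can be computed by comparing linear functions of the data and then reporting one such function. We therefore take linear tests as the measure of work, as he does in his lower bound for the mode.

For logistic errors and linear output, the answer is as follows. With c tests per observation, the least possible loss of asymptotic efficiency is 16^{−c}, up to a factor polynomial in c. Thus every estimator of linear cost wastes a fixed fraction of its sample, while any superlinear budget is enough for full efficiency.

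Earlier bounds of this kind restrict the estimator much more severely. [Ogawa (51)] studies estimators built from a few quantiles, and [Poor (88)] the information lost by quantizing each observation finely. [Barnes (20)] and [Kipnis (22)] allow adaptive questions, but each question concerns a single observation. [Sussman (15)] compares the cost and risk of particular procedures. A linear test may involve the whole sample, and this changes the problem. The observations become dependent given the answers, so the errors made on different observations may cancel. Our main task is to limit this cancellation. The closest geometric result, due to [Rademacher (08)], is discussed in section three.

## 2. Cost and Efficiency

We observe $z_i=\theta+x_i$ for $1\le i\le N$, where $|\theta|\le1$ and the errors $x_i$ are independent with a known, positive, symmetric density $f$. The *score* is $\psi=-f'/f$, and the *Fisher information* is $I=E\psi(x_1)^2$. We call $f$ *smooth* if each of $\psi',\psi'',\dots$ exists and is bounded, and both $I$ and $E\ln(1+|x_1|)$ are finite. The normal, logistic and Student densities are smooth.

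An estimator has two ways of examining the sample.

a. A *test* asks whether an affine function of $z$ is nonnegative.

b. A *reading* returns the exact value of a linear function of $z$.

The *record* consists of a random seed and the answers received so far. The next question, and the decision to stop, may be any measurable functions of the record. An estimator has *degree d*, where $d\ge1$, if its output is a polynomial of degree at most $d$ in $z$ whose coefficients are measurable functions of the final record. Throughout, $k=d+1$.

The *cost* of an estimator is the supremum over $\theta$ of its expected number of tests. Readings are counted separately, in the worst case. Its *risk* is $\sup_{|\theta|\le1}E_\theta(\hat\theta-\theta)^2$, and its *efficiency* is $1/(NI\cdot\text{risk})$.

Readings connect this model to the real RAM. Suppose a program adds, compares and multiplies by constants freely, but performs at most $q$ *nonlinear operations* on the data. These may be products, quotients, or arbitrary measurable functions of one argument, including floor and table look-up. Each can be simulated by one reading: we read a factor, the divisor, or the argument. Every register then holds an affine function of $z$ with known coefficients. The program is therefore an estimator of degree one with $q$ readings, whose tests are its comparisons.

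## 3. Geometric Tools

The samples consistent with a record form a polyhedron. An efficient estimator must, as we will see, approximate $\sum\psi(x_i)$ on that polyhedron. Large volume alone does not prevent this: on a ball of unit volume, $\sum x_i^2$ has variance $O(1)$, whereas on the unit cube its variance has order $N$. We must also use the fact that there are few facets.

Fix $k\ge2$ and $\kappa\ge1$. In this section $C$ denotes constants depending only on $k$ and $\kappa$. Let $L\subseteq\mathbb R^N$ be an affine subspace of dimension $n=N-q\ge N/2$, and let $P$ be the orthogonal projection onto its direction space $L_0$. Let

$$K=\{x\in L: s_j(x)>0,\ 1\le j\le m\},$$

where the $s_j$ are nonconstant affine functions on $L$. Gradients and volumes are taken within $L$.

Let $X$ have density proportional to $\exp(-\sum V_i(x_i))$ on $K$. We assume that each $V_i$ is convex and infinitely differentiable, that its derivatives of orders $2,\dots,2k$ are at most $\kappa$ in magnitude, and that $\sum\operatorname{Var}X_i\le N$. We write $h(X)$ for differential entropy. We will use Gibbs' inequality: if $g$ is the density of $X$, and $g_0\ge0$ has integral at most one, then $E\ln g(X)\ge E\ln g_0(X)$.

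It is convenient to treat facets and coordinates alike. Put $M=m+N$, let $e_i$ be the coordinate vectors, and define

$$a_j=\nabla s_j,\quad t_j=s_j^{-2}\quad(j\le m),\qquad a_{m+i}=Pe_i,\quad t_{m+i}=1\quad(i\le N).$$

We would like to integrate by parts, but the density of $X$ does not vanish on the facets. We remedy this by conditioning on auxiliary variables. Let $\xi_1,\dots,\xi_m$ be gamma variables of shape $2k+1$ and scale one, independent of each other and of $X$. Put $\lambda_j=\xi_j/s_j(X)$. Given $\lambda$, the density of $X$ on $K$ is $g=e^{-W}$, where

$$W=\sum_i V_i(x_i)+\sum_{j\le m}\bigl(\lambda_js_j-(2k+1)\ln s_j\bigr)+\text{const}.\tag{3.1}$$

The scale on which $g$ varies is described by the following operator on $L_0$:

$$H=\sum_{j\le M}w_j\,a_ja_j^T,\qquad w_j=E[\,t_j(X)^k\mid\lambda\,]^{1/k}.$$

The coordinate terms sum to the identity, so all eigenvalues of $H$ are at least one. Our first result says that $H$ is not much larger than the entropy forces it to be. The error term must be logarithmic in $m/N$, since a term of order $m$ would spoil the leading constant in our final answer.

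**Theorem 3.1** $\quad E\ln\det H\le-2h(X)+4N\ln(1+m/N)+CN.$

Proof: We compare $H$ with $\Delta(x)=\sum_j t_j(x)a_ja_j^T$, a regularized form of the matrix of [Dikin (67)].

First, each $\ln s_j(X)$ has variance less than 2. Marginals of log-concave functions are log-concave [Prékopa (73)], so $R(u)=-\ln\Pr\{s_j(X)>u\}$ is convex, with $R(0)=0$. Choose $u_0$ with $R(u_0)=1$. Convexity gives $|\ln(u/u_0)|\le|\ln R(u)|$. Since $R(s_j(X))$ is a standard exponential variable,

$$E\ln^2(s_j(X)/u_0)\le\Gamma''(1)<2.$$

Let $\varphi_1,\dots,\varphi_M$ be the functions $\ln s_j$ and $x_i$, each centered to have mean zero. Then $\sum E\varphi_j^2\le2M$ and $\Delta=\sum\nabla\varphi_j\nabla\varphi_j^T$.

For each set $A$ of $n$ indices, let $Z_A$ be the absolute Jacobian of $\varphi_A=(\varphi_j)_{j\in A}$. Each $\varphi_j$ is a strictly increasing function of an affine form, so either $Z_A\equiv0$ or $\varphi_A$ is one-to-one. Hence, if $\eta$ is the centered normal density on $\mathbb R^n$ with variance $2M/n$ in each direction, the function

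$$g_0=\binom Mn^{-1}\sum_A Z_A\,\eta(\varphi_A)$$

has integral at most one over $K$. By the Cauchy–Binet formula, $\sum Z_A\ge(\sum Z_A^2)^{1/2}=(\det\Delta)^{1/2}$. Therefore

$$g_0\ge\binom Mn^{-1}(\det\Delta)^{1/2}\Bigl(\frac{4\pi M}n\Bigr)^{-n/2}\exp\Bigl(-\frac n{4M}\sum_{j\le M}\varphi_j^2\Bigr).$$

Gibbs' inequality and $\binom Mn\le(eM/n)^n$ now give

$$E\ln\det\Delta(X)\le-2h(X)+3n\ln(M/n)+Cn.\tag{3.2}$$

Next, $t_ja_j^T\Delta^{-1}a_j\le1$ for every $j$, so $\operatorname{tr}(\Delta^{-1}H)\le\sum w_j/t_j$. The ratios with $j>m$ equal one. For $j\le m$ we have $t_j=\lambda_j^2/\xi_j^2$, whence

$$w_j/t_j=\xi_j^2\,E[\xi_j^{-2k}\mid\lambda]^{1/k}.$$

By Hölder's inequality this has mean at most $C$, because $E\xi_j^{-2k}$ is finite. The arithmetic-geometric mean inequality and Jensen's inequality give

$$E\ln\det(\Delta^{-1}H)\le n\ln(CM/n).$$

Add this to (3.2), and use $n\le N$ and $M/n\le2(1+m/N)$. □

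The next result is a Cramér–Rao inequality of order $k$, in the manner of [Bhattacharyya (46)]. Its constant depends neither on the dimension nor on the number of facets. The norm of a tensor is the square root of the sum of the squares of its entries, and sd denotes standard deviation.

**Theorem 3.2** *Let $F(x)$ be $\sum\psi_i(x_i)$ plus a polynomial of degree less than $k$, where each $\psi_i^{(k)}$ is continuous and bounded. Put $d_i=E[\psi_i^{(k)}(X_i)\mid\lambda]$ and*

$$T=\sum_i d_i\,(H^{-1/2}Pe_i)^{\otimes k}.$$

*Then $\|T\|\le C\operatorname{sd}(F(X)\mid\lambda)$.*

Proof: Condition on $\lambda$ throughout. Change variables on $L$ by $H^{1/2}$, so that each $a_j$ is replaced by $H^{-1/2}a_j$. Now $H$ is the identity and $T=E\nabla^kF$.

The density $g$ decays exponentially and contains the factor $s_j^{2k+1}$ for each $j$. Every other factor below grows at most polynomially and has a pole of order at most $2k$ in any $s_j$. Thus integration by parts produces no boundary terms.

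Let $Z=\langle T,\nabla^kg\rangle/g$. Then $EZ=0$ and $E[FZ]=(-1)^k\|T\|^2$. By Cauchy–Schwarz, it suffices to show that $EZ^2\le C\|T\|^2$.

Let $\mathcal D$ be the operator $\langle T,\nabla_u^k\rangle\langle T,\nabla_v^k\rangle$, evaluated at $u=v=0$. Then

$$EZ^2=\int_K\mathcal D\,\frac{g(x+u)g(x+v)}{g(x)}\,dx .$$

Replace $x$ by $x-u-v$ in the fraction. By the chain rule, this changes the integrand only by derivatives with respect to $x$, which integrate to zero. Hence

$$EZ^2=E\,\mathcal D\exp\bigl\{W(X)-W(X-u)-W(X-v)+W(X-u-v)\bigr\}.$$

The exponent vanishes when $u=0$ and when $v=0$. Its mixed derivatives at the origin are, up to sign, those of $W$. Expanding $\mathcal D$ therefore gives one term for each partition of the $2k$ differentiations into blocks, each containing at least one $u$ and at least one $v$. There are at most $C$ such partitions.

Fix one, with $r$ blocks. Suppose block $i$ has $l_i'$ differentiations in $u$ and $l_i''$ in $v$, and put $l_i=l_i'+l_i''$. By (3.1), for $2\le l\le2k$,

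$$\nabla^lW=\sum_jc_{jl}\,a_j^{\otimes l}\quad\text{with}\quad|c_{jl}|\le Ct_j^{l/2}.$$

Since $\sum l_i=2k$, Hölder's inequality gives $E\prod_i t_{j_i}^{l_i/2}\le\prod_i w_{j_i}^{l_i/2}$. Writing $b_j=\sqrt{w_j}\,a_j$, we see that our term has magnitude at most

$$C\sum_{j_1,\dots,j_r}\Bigl|\Bigl\langle T,\bigotimes_i b_{j_i}^{\otimes l_i'}\Bigr\rangle\Bigr|\;\Bigl|\Bigl\langle T,\bigotimes_i b_{j_i}^{\otimes l_i''}\Bigr\rangle\Bigr|.\tag{3.3}$$

Now $\sum b_jb_j^T$ is the identity, so $|b_j|\le1$. Every $l_i'$ and $l_i''$ is positive. Each of the two factors in (3.3) is therefore at most the norm of the contraction $T(b_{j_1},\dots,b_{j_r},\cdot\,)$. The squares of these norms sum to $\|T\|^2$, again because $\sum b_jb_j^T$ is the identity. □

It remains to bound $\|T\|$ from below. The $d_i$ have both signs, so the terms of $T$ can cancel. The following is a variant of the fact that a linear map of determinant one cannot shrink $\sum e_i^{\otimes k}$ [Kempf (79)].

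**Theorem 3.3** *Suppose that $|d_i|\le1$ for all $i$, and that $d_i\ne0$ for $i$ in a set $G$. Then for every $0<\tau\le1$,*

$$\sqrt N\,\|T\|\ge\tau\Bigl[(|G|-kq)\ln\frac e\tau-\frac k2\ln\det H+\sum_{i\in G}\ln|d_i|\Bigr].$$

Proof: Let $D$ be diagonal, with entries $|d_i|^{1/k}$ on $G$ and 1 elsewhere. Let $d_i'$ be the sign of $d_i$ on $G$, and $d_i$ elsewhere. Put

$$T'=\sum_{i\le N} d_i'e_i^{\otimes k},\qquad T''=\sum_{i\in G}d_i'e_i^{\otimes k}.$$

Then $T$ is the image of $T'$ under the map $H^{-1/2}PD$, applied in each position. This map has singular values $\sigma_1,\dots,\sigma_n\in(0,1]$, followed by $q$ zeros. The eigenvalues of the compression of $D^2$ to $L_0$ interlace those of $D^2$, which are at most one. Hence

$$\textstyle\prod_{a\le n}\sigma_a\ge(\det H)^{-1/2}\det D.\tag{3.4}$$

Write $T'$ and $T''$ in an orthonormal basis of right singular vectors. For $\nu=(\nu_1,\dots,\nu_k)$ put $\omega_\nu=|T'_\nu T''_\nu|$ and $\sigma_\nu=\prod_l\sigma_{\nu_l}$. The total weight $\sum\omega_\nu$ is at least $\langle T',T''\rangle=|G|$.

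Contracting $T'$ or $T''$ with a unit vector gives a tensor of norm at most one. By Cauchy–Schwarz, the indices $\nu$ having a prescribed value in a prescribed position carry weight at most one. So, with sums restricted to $\nu\in\{1,\dots,n\}^k$,

$$\sum\omega_\nu\ge|G|-kq,\qquad\sum\omega_\nu\ln\sigma_\nu\ge k\sum_{a\le n}\ln\sigma_a .$$

Cauchy–Schwarz also gives $\sum\omega_\nu\sigma_\nu\le\|T\|\,\|T''\|\le\sqrt N\|T\|$. Apply the inequality $\sigma\ge\tau(\ln(e/\tau)+\ln\sigma)$ to each $\sigma_\nu$, and use (3.4). □

**Theorem 3.4** *Let $F$ be as in Theorem 3.2, with $|\psi_i^{(k)}|\le1$. Suppose that for each $i\in G$, the variable $\psi_i^{(k)}(X_i)$ is almost surely positive or almost surely negative. Then for every $0<\tau\le1$,*

$$C\sqrt N\operatorname{sd}F(X)\ge\tau\Bigl[(|G|-kq)\ln\frac e\tau+k\,h(X)+\sum_{i\in G}E\ln|\psi_i^{(k)}(X_i)|-2kN\ln\Bigl(1+\frac mN\Bigr)-CN\Bigr].$$

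Proof: We have $\operatorname{sd}F\ge E\operatorname{sd}(F\mid\lambda)$. For $i\in G$, the constant sign and Jensen's inequality give $E\ln|d_i|\ge E\ln|\psi_i^{(k)}(X_i)|$. Combine Theorems 3.2 and 3.3, average over $\lambda$, and apply Theorem 3.1. □

The simplest case is of some geometric interest.

**Theorem 3.5** *There is an absolute constant $\gamma>0$ with the following property. If $X$ is uniform on a full-dimensional polytope $K\subset\mathbb R^N$ with $m$ facets, then for every symmetric matrix $Q$ and vector $b$,*

$$\operatorname{Var}(X^TQX+b^TX)\ge\gamma\,N\,(N/m)^8\,|\det Q|^{2/N}\operatorname{vol}(K)^{4/N}.$$

Proof: We may assume that $Q$ is nonsingular. The assertion is invariant under linear changes of variable and under dilation of $K$. So let $Q$ be diagonal with entries $\pm\frac12$, and let $K$ have diameter at most one. Apply Theorem 3.4 with $k=2$, $q=0$, $V_i=0$, $|G|=N$, and

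$$\tau=e^{-C}(1+m/N)^{-4}\operatorname{vol}(K)^{2/N}.$$

The bracket equals $N$, and $1+m/N\le2m/N$. □

[Rademacher (08)] proves that $\operatorname{Var}|X|^2=\Omega(N/\log N)$ for a polytope of unit volume with polynomially many facets and polynomial radius. That paper applies the bound to the leaves of a linear decision tree, and we borrow this plan. Its bound is the stronger one when $m$ is a higher power of $N$. For $m=O(N)$, Theorem 3.5 removes the logarithm and the condition on the radius, and it allows indefinite forms. The cube shows that the order $N$ is best possible.

Both improvements matter here. A loss of order $N/\log N$ would not affect asymptotic efficiency, and $\psi''$ is odd, so it takes both signs.

## 4. Lower Bounds for Estimates of Location

Let $f$ be smooth and fix $d\ge1$. Let $J$ be a finite union of open intervals on which $\psi^{(k)}$ does not vanish, and suppose that $\int_Jf\ln|\psi^{(k)}|>-\infty$. Put $p=\int_Jf$. For an estimator of degree $d$ with cost at most $cN$ and at most $q$ readings, put

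$$\rho=p-kq/N.$$

We assume that $\rho>0$. Constants may now depend on $f$, $d$ and $J$, but not on $N$, $c$, $q$ or $\theta$.

**Theorem 4.1** *There is a constant $\gamma>0$ such that, for every fixed $\theta$ and every polynomial $\Pi$ of degree at most $d$ whose coefficients depend on the record,*

$$E\Bigl(\sum_i\psi(x_i)-\Pi(x)\Bigr)^2\ \ge\ \Lambda:=N\rho^2\Bigl(\frac{\gamma\,4^{-kc}}{(1+c)^{4k}}\Bigr)^{1/\rho}.\tag{4.1}$$

Proof: Since $\theta$ is fixed, we regard the questions as being about the error vector $X$. By orthogonalizing, skipping redundant readings and adding new ones at the end, we may assume that there are exactly $q$ readings, along orthonormal directions. We also append tests comparing each $X_i$ with the endpoints of $J$. The total number $m$ of tests satisfies $Em\le(c+C)N$. The record now determines $G=\{i:X_i\in J\}$ and the sign of $\psi^{(k)}(X_i)$ for each $i\in G$.

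The density $f$ need not be log-concave, so we condition on a noisy copy of $X$, as in the localization method of [Eldan (13)]. Let $\beta=\sup|\psi'|$. Let $Y$ be $X$ plus independent normal noise of variance $1/(\beta+1)$ in each coordinate. Fix $Y$ and the seed. Then $X$ has density $g\propto\exp(-\sum V_i(x_i))$, where

$$V_i(u)=-\ln f(u)+\tfrac12(\beta+1)(u-Y_i)^2,\qquad1\le V_i''\le2\beta+1.$$

Let $x^*$ be the mode of $g$. The upper bound on $V_i''$ gives $g\le(2\beta+1)^{N/2}$. The lower bound gives

$$E|X-x^*|^2\le\sum_i E\bigl[(X_i-x_i^*)V_i'(X_i)\bigr]=N.$$

Write the record as $(\alpha,y)$, where $\alpha$ is the string of test outcomes and $y\in\mathbb R^q$ lists the readings of $X-x^*$. The points producing this record form a polyhedron $K(\alpha,y)$ in an affine subspace of dimension $N-q$, defined there by at most $m=|\alpha|$ inequalities.

For fixed $\alpha$, apply Fubini's theorem once for each reading. This shows that the record has density $r(\alpha,y)=\int_{K(\alpha,y)}g$, and that the conditional density of $X$ on $K(\alpha,y)$ is $g/r$. A density whose negative logarithm has Hessian at least the identity on a convex set has covariance at most the identity [Brascamp (76)]. Thus almost every conditional law satisfies the hypotheses of section three.

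We next bound the entropy $h$ of this conditional law. Imagine answering the tests by fair coins and the readings by independent standard normal variables. The completed records would have density

$$r_0=2^{-|\alpha|}(2\pi)^{-q/2}e^{-|y|^2/2},$$

so $r_0$ has total mass at most one. Since $|y|\le|X-x^*|$, Gibbs' inequality yields

$$Eh=E\ln r-E\ln g\ge E\ln r_0-CN\ge-(\ln2)\,Em-CN.$$

Now let $F=\sum\psi(x_i)-\Pi$. On each polyhedron apply Theorem 3.4 to $F/\max(1,\sup|\psi^{(k)}|)$, always with the same $\tau$. Average over the record, the seed and $Y$. Using $E|G|=pN$, the integrability assumption on $J$, and the concavity of $\ln(1+m/N)$, we obtain

$$C\sqrt N\,(EF^2)^{1/2}\ge\tau N\bigl[\rho\ln(e/\tau)-S\bigr],\qquad S=kc\ln2+2k\ln(1+c)+C.$$

The choice $\tau=e^{-S/\rho}$ gives $EF^2\ge N\rho^2e^{-2S/\rho}/C^2$. Since $\rho\le1$, the factor $1/C^2$ can be absorbed into $\gamma$. □

**Theorem 4.2** *With $I_N=NI+\pi^2$, the estimator has risk at least $1/I_N+\Lambda/I_N^2$.*

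Proof: We follow the proof of the van Trees inequality [Gill (95)], keeping the remainder. Assume that the risk is finite. Give $\theta$ the prior density $w(\theta)=\cos^2(\pi\theta/2)$ on $[-1,1]$. The logarithmic derivative in $\theta$ of the joint density is

$$U=\sum\psi(z_i-\theta)+w'(\theta)/w(\theta),$$

and $EU^2=I_N$. Integration by parts in $\theta$ gives $E[(\hat\theta-\theta)U]=1$. Therefore

$$E(\hat\theta-\theta)^2=\frac1{I_N}+\frac{E\bigl(U-I_N(\hat\theta-\theta)\bigr)^2}{I_N^2}.$$

For fixed $\theta$, the quantity $I_N(\hat\theta-\theta)-w'/w$ is a polynomial of degree at most $d$ in the errors, with coefficients determined by the record. Theorem 4.1 applies. □

In particular, let $c$ be fixed and let $\rho$ tend to a positive limit as $N\to\infty$. If the lower limit of the efficiency is at least $1-\varepsilon$, then

$$\frac\varepsilon{1-\varepsilon}\ \ge\ \frac{\rho^2}I\Bigl(\frac{\gamma\,4^{-kc}}{(1+c)^{4k}}\Bigr)^{1/\rho},\tag{4.2}$$

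where $\rho$ now denotes the limit.

## 5. The Complexity of Efficient Estimation

The exponent in (4.2) is attained by a familiar device, the one-step estimator (see [Bickel (75)]), with the score replaced by a table of polynomials.

**Theorem 5.1** *Let $f$ be smooth. Suppose that $\psi^{(k)}$ vanishes outside a symmetric finite union $J$ of open intervals, of probability $p$; the choice $J=\mathbb R$ is allowed. There is a constant $C$ such that, for each large integer $\ell$ and all $N\ge N_0(\ell)$, some estimator of degree $d$ with one reading has cost at most $(p\ell+C)N$ and efficiency at least $1-C4^{-k\ell}$.*

Proof: Cut $J$ at the multiples of $2^{-\ell}$. On each piece interpolate $\psi$ at $k$ equally spaced points, including both ends. On the intervals outside $J$ keep $\psi$, which is already a polynomial of degree at most $d$ there. The resulting function $\chi$ is odd and Lipschitz, and $|\chi-\psi|\le C2^{-k\ell}$. Put $B=E\chi'=E\chi\psi$, which is positive for large $\ell$.

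Sort about $N^{2/3}$ of the observations, using $o(N)$ tests. Read their median and clip it to $[-1,1]$, obtaining $\tilde\theta$. Let $\delta=\theta-\tilde\theta$. Since $|\delta|\le2$ and $f$ is bounded below on $[-2,2]$, Hoeffding's inequality gives $E\delta^4=O(N^{-4/3})$, uniformly in $\theta$. From the remaining $N'$ observations form

$$\hat\theta=\tilde\theta+\frac1{N'B}\sum\chi(z_i-\tilde\theta).\tag{5.1}$$

This is a polynomial of degree at most $d$ once we know the piece containing each $u=z_i-\tilde\theta$. Locating $u$ among the endpoints of $J$ and finding its integer part takes $O(\ln(2+|u|))$ tests. A further $\ell$ bisections are needed only if $u\in J$, an event of probability $p+o(1)$. This proves the bound on the cost.

The function $\delta\mapsto E\chi(x_1+\delta)$ vanishes at zero. Its derivative $\int\chi'(u)f(u-\delta)\,du$ equals $B$ there, and is Lipschitz because $f'$ is integrable. Given $\tilde\theta$, the bias of (5.1) is therefore $O(\delta^2)$, and its variance is at most $(E\chi^2+O(|\delta|))/(N'B^2)$. So the lower limit of the efficiency is at least

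$$\frac{(E\chi\psi)^2}{I\,E\chi^2}\ \ge\ 1-\frac{E(\chi-\psi)^2}I .\qquad\square$$

Let $c_d(\varepsilon)$ be the infimum of those $c$ for which some sequence of estimators of degree $d$, with $o(N)$ readings and cost at most $cN$, has efficiency with lower limit at least $1-\varepsilon$.

**Theorem 5.2** *Let $f$ be smooth and fix $d\ge1$. Suppose that $\{\psi^{(d+1)}\ne0\}$ is a finite union of intervals, of probability $p>0$. Then, as $\varepsilon\to0$,*

$$c_d(\varepsilon)=\Bigl(\frac p{2d+2}+o(1)\Bigr)\log_2\frac1\varepsilon .$$

*For the logistic and Student densities, $p=1$ and*

$$-2\log_2\log_2\frac1\varepsilon-O(1)\ \le\ c_d(\varepsilon)-\frac{\log_2(1/\varepsilon)}{2d+2}\ \le\ O(1).$$

Proof: Theorem 5.1 gives both upper bounds. For the first lower bound, apply (4.2) to a finite union of bounded intervals whose closures lie in $\{\psi^{(k)}\ne0\}$. Its probability can be made arbitrarily close to $p$.

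For the logistic density, $\psi^{(k)}(u)$ is a nonzero polynomial in $\tanh(u/2)$. For a Student density it is a nonzero rational function. In both cases it has finitely many zeros, and $f\ln|\psi^{(k)}|$ is integrable. We may therefore take $J$ to be the complement of the zeros, and use (4.2) with $\rho=1$. □

We can now locate, in this model, the point beyond which more work does not improve asymptotic efficiency.

**Theorem 5.3** *Let $f$ be smooth, and consider estimators of a fixed degree with $o(N)$ readings. Efficiency tending to one is attainable at cost $O(N)$ if and only if $f$ is normal. It is always attainable at cost $N\omega(N)$, however slowly $\omega(N)\to\infty$.*

Proof: For normal errors, the mean is efficient and needs no tests. Otherwise $\psi$ is not a polynomial, since a polynomial with bounded derivative is linear. Hence $\psi^{(k)}$ is bounded away from zero on some interval, and (4.2) keeps $\varepsilon$ away from zero. For the last assertion, use Theorem 5.1 with $J=\mathbb R$, and let $\ell$ grow slowly enough with $N$. □

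For degree one, the negative conclusion does not depend on our use of mean square error. Write $F=\sum\psi(x_i)$, and suppose only that $NI(\hat\theta-\theta)-F=o(\sqrt N)$ in probability at a single $\theta$. Read $\hat\theta$, and let $\Pi$ be $NI(\hat\theta-\theta)$ clipped at $\pm A\sqrt N$. Since $F^2/N$ is uniformly integrable, $\limsup E(F-\Pi)^2/N$ tends to zero as $A\to\infty$. At cost $O(N)$ this contradicts (4.1).

Our bounds hold for each $N$, so they also apply when $c$ or $q$ is large.

**Theorem 5.4** *Let the errors be logistic or Student.*

1. *An estimator of fixed degree $d$ with $o(N)$ readings and risk $1/(NI)+O(N^{-2})$ has cost at least $(1-o(1))N\log_2N/(2d+2)$.*

2. *A real RAM program with $O(N)$ expected comparisons and at most $\beta N$ nonlinear operations, for a fixed $\beta<1/2$, has efficiency bounded away from one for large $N$.*

Proof: Take $J$ with $p=1$, as in Theorem 5.2. In the first case, Theorem 4.2 forces $\Lambda=O(1)$ while $\rho\to1$, and we solve (4.1) for $c$. In the second, $k=2$ and $\rho\ge1-2\beta$, so $\Lambda=\Omega(N)$. □

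The risk in part 1 is that of an estimator which wastes only a bounded number of observations. With linear output, this requires at least a quarter as many comparisons as sorting.

Some limit on nonlinear operations is necessary in part 2. Taking $\chi=\psi$ in (5.1) gives full efficiency with $o(N)$ comparisons and at most $N$ evaluations of $\psi$. For Student errors $\psi$ is rational, so this takes linear time on an unrestricted real RAM.

## 6. The Bickel–Hodges Estimator

Shamos also asks whether the $O(N\log N)$ bound for the Bickel–Hodges estimator can be improved. This estimator is half the median of the sums $z_{(i)}+z_{(N+1-i)}$, for $i\le N/2$. A direct reduction settles the question, with no limit on multiplications. A similar bound for the sum of the even-ranked elements appears in [Mörig (09)].

**Theorem 6.1** *For $N\equiv2\pmod4$, every algebraic computation tree for the Bickel–Hodges estimator has depth $\Omega(N\log N)$.*

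Proof: Let $N=4n-2$ and $b_i=i/(n+1)$ for $i\le n$. We will decide whether a given $a\in\mathbb R^n$ is a permutation of $b$. First check in linear time that every $a_i$ lies in $(0,1)$ and that $\sum a_i=\sum b_i$.

Form the sample consisting of the $a_i$, the $-b_i$, and $n-1$ copies each of $1$ and $-3$. Its symmetric sums are $n-1$ copies of $-2$, together with the $n$ numbers $a_{(i)}-b_i>-1$. Their median is $\min_i(a_{(i)}-b_i)$. Since these differences sum to zero, the median vanishes exactly when $a$ is a permutation of $b$.

A tree deciding a subset of $\mathbb R^n$ with $t$ connected components has depth $\Omega(\log t)-O(n)$ [Ben-Or (83)]. Here $t=n!$. □

## 7. Summary

For estimators built from linear tests and a final polynomial, computational cost and statistical efficiency are related by a law with an exact leading constant. Under the hypotheses of Theorem 5.2, that constant depends only on the degree of the polynomial and on the probability that an error falls where the score is not locally a polynomial of that degree. To first order, tests involving the whole sample do no better than bisecting the observations one at a time.

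Two questions remain open. We do not know whether the $\log\log(1/\varepsilon)$ term in Theorem 5.2 can be removed. Nor do we know whether any smooth density requires superlinear time for full efficiency when arithmetic is unrestricted. The cells are then curved, and the methods of section three do not apply.
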